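\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

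\title{Identifiability of finite-state $\eps$-machines without synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a stationary block must be to identify a finite-state $\eps$-machine that has no synchronizing word. Earlier improvements on the classical linear horizon use synchronizing words, generic parameters, or a quantitative separation of the states. We show that expansion of the transition graph can replace all three. Suppose that each symbol permutes the $n$ states and that the induced walk on pairs of states has spectral gap $\gamma$. Then every $\eps$-machine on this graph is determined, among all hidden Markov models with at most $n$ states, by its block law of length $O(\gamma^{-2}\log^2n)$. The constant does not depend on the emission probabilities. When these probabilities and $\gamma$ are bounded below, the horizon is $O(\log n)$, which is optimal. Almost all permutation graphs over a fixed alphabet of at least two symbols have a constant gap. The proof rests on a dimension expansion theorem for weighted permutation matrices that is uniform over all positive weights. We also obtain a structural horizon for any two full-support $\eps$-machines, exact or not. It is at most linear in the number of states that no word can merge, and polylogarithmic in this number under expansion. Examples show that the linear dependence is sharp in general and that full support cannot be omitted.
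\end{abstract}

\section{Introduction}\label{sec:introduction}

The $\eps$-machine of a stationary process is its minimal predictive presentation \cite{CY}. A finite $\eps$-machine is determined by the law of a sufficiently long block, and length $2n-1$ always suffices among models with at most $n$ states \cite{Paz}. Over a fixed alphabet, a block law of that length has exponentially many entries, although the machine has only $O(n)$ parameters. We look for properties of the labeled transition graph that force a much shorter horizon, whatever probabilities are placed on its edges. Block probabilities are assumed to be known exactly.

\paragraph{Hidden Markov models and identifiability.}
For hidden Markov models (HMMs), short horizons are known for generic parameters. Allman, Matias, and Rhodes obtained one from Kruskal's theorem \cite{AMR}. Huang, Ge, Kakade, and Dahleh reduced it to logarithmic order \cite{HGKD}. Sharan, Kakade, Liang, and Valiant extended the logarithmic bound to certain sparse transition graphs \cite{SKLV}. Each of these results excludes a null set of parameters, so it does not decide whether a particular model is identified. Our bounds have no exceptional set.

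\paragraph{Computational mechanics.}
Wieczy\'nski proved a structural bound for exact machines, that is, machines with a synchronizing word \cite{W1}. If two such machines can be synchronized to any prescribed state by words of length at most $a$ and $b$, and words of length at most $d$ separate their states, then the horizon $a+b+d+1$ suffices. Every $\eps$-machine synchronizes asymptotically \cite{TC11}. Section~7 of \cite{W1} asks whether this weaker property also leads to a structural horizon that improves on the linear bound.

A later paper gives a first answer \cite{W2}. It treats classes with lower bounds on the stationary probabilities, the positive emission probabilities, and the distances between predictive laws. Its horizon is a length after which the observer's mean uncertainty about the state is small relative to these bounds, and it comes with stability estimates. That horizon depends on the numerical parameters. On a fixed nonexact graph, the time needed to learn the state can be arbitrarily long.

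\paragraph{Dimension expansion.}
A family of matrices is a dimension expander if it enlarges every subspace of at most half the ambient dimension by a fixed factor. Lubotzky and Zelmanov proved this property for unitary matrices whose conjugation action has a spectral gap \cite{LZ}. Li, Qiao, Wigderson, Wigderson, and Zhang extended the implication to doubly stochastic matrix tuples \cite{LQWWZ}. These arguments study the orthogonal projection onto an almost invariant subspace. They do not apply directly to the symbol matrices of an $\eps$-machine, which can be arbitrarily ill-conditioned.

\paragraph{Current contribution and relation to prior work.}
Our main result, Theorem~\ref{thm:main}, concerns permutation machines. These are the opposite extreme to exact machines, since no observed word excludes any state. If the walk on pairs of states has spectral gap $\gamma$, then blocks of length $O(\gamma^{-2}\log^2n)$ identify the process among all HMMs with at most $n$ states. Nothing else is assumed about the competing model. For a random permutation graph, the conclusion holds with high probability for all $\eps$-machines on that graph simultaneously. A lower bound on the emission probabilities reduces the horizon to the optimal order $\log n$, still without any separation margin.

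Theorem~\ref{thm:general} treats arbitrary full-support machines. Let $k$ be the least number of states that can remain possible after a word. On classes where a generalized synchronization radius is at most $A$ and the separation radius is at most $D$, the horizon is $O((A+1)k)+D$. Expansion on the $k$ remaining states replaces the factor $k$ by $\gamma^{-2}\log^2k$. The case $k=1$ recovers, up to a constant factor, the bound of \cite{W1} for full-support machines. Thus the question of \cite{W1} has a positive answer on the full-support class, with no numerical regularity assumption.

The main new step is Theorem~\ref{thm:expansion}. It shows that permutations which expand on pairs also expand dimensions after arbitrary positive weights are inserted, with at most a logarithmic loss. Its proof uses three known ideas. These are Bartholdi's assignment of a mass distribution to a subspace \cite{Bartholdi}, the rescaling of Barthe and Forster \cite{Barthe,Forster}, and the projection argument of \cite{LZ}. We add a commutation estimate that does not depend on the size of the weights, and an argument showing that widely dispersed weights are incompatible with mixing on pairs.

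Sections~\ref{sec:setting} and~\ref{sec:holonomy} give the setting and the structural parameters. Section~\ref{sec:expansion} proves dimension expansion, and Section~\ref{sec:horizons} derives the horizons. Section~\ref{sec:examples} contains examples and lower bounds.

\section{Finite-state generator setting}\label{sec:setting}

Fix a finite alphabet $\X$ and denote the empty word by $\lambda$. An \emph{HMM with $s$ states} consists of nonnegative $s\times s$ matrices $(T^{(x)})_{x\in\X}$ with stochastic sum, together with a stationary row distribution $\pi$ for that sum. For $w=x_1\cdots x_N$, put
\begin{align*}
T^{(w)}=T^{(x_1)}\cdots T^{(x_N)},\qquad
p_\sigma(w)=(T^{(w)}\one)_\sigma,\qquad
P(w)=\pi T^{(w)}\one .
\end{align*}
The function $p_\sigma$ is the \emph{morph} of the state $\sigma$. The \emph{block law} $P_N$ is the restriction of $P$ to $\X^N$. It determines $P$ on all shorter words.

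\begin{definition}[$\eps$-machine]
An \emph{$\eps$-machine} $G$ is an HMM on a finite set $\Sset$ with the following properties.
\begin{enumerate}
\item Each row of each $T^{(x)}$ has at most one nonzero entry. In row $\sigma$, its value is the emission probability $e_\sigma(x)$ and its column is the successor $\sigma x$.
\item The graph of positive-probability transitions is strongly connected.
\item Distinct states have distinct morphs.
\end{enumerate}
The machine has \emph{full support} if all $e_\sigma(x)$ are positive. It is a \emph{permutation machine} if, in addition, each map $\sigma\mapsto\sigma x$ is a permutation of $\Sset$.
\end{definition}

We write $\sigma w$ for the state reached from $\sigma$ along $w$. An \emph{isomorphism} is a bijection of state sets that preserves emission probabilities and successors. Two $\eps$-machines with the same process law are isomorphic \cite{TC25}. As in \cite{W1}, the \emph{separation radius} is the least $d$ such that any two distinct morphs differ on a word of length at most $d$.

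All logarithms are natural. The mean of a function $f$ on a finite set is denoted by $\bar f$.

\section{Degree, holonomy, and pair expansion}\label{sec:holonomy}

Throughout this section, $G$ is a full-support $\eps$-machine.

\begin{definition}[Degree and image radius]\label{def:degree}
The \emph{degree} of $G$ is $k=\min_w|\Sset w|$. A word $z$ with $|\Sset z|=k$ is \emph{minimal}, and $\Sset z$ is then a \emph{minimal image}. The \emph{image radius} is the least $a$ such that every minimal image equals $\Sset z$ for some $z$ with $|z|\le a$.
\end{definition}

The degree is a standard invariant in symbolic dynamics \cite[Chapter~9]{LM}. Exact machines have $k=1$, and their image radius is the target synchronization radius of \cite{W1}. Permutation machines have $k=|\Sset|$ and $a=0$.

Minimality of $k$ has three immediate consequences. A word that contains a minimal word as a factor is minimal. Every word maps each minimal image bijectively onto a minimal image. If $I$ is a minimal image and $z$ is minimal, then $Iz=\Sset z$. By strong connectivity, the minimal images also cover $\Sset$.

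Fix a minimal word $z$ and put $I=\Sset z$. For every word $u$, the word $uz$ permutes $I$. Let $M_u$ be the $I\times I$ submatrix of $T^{(uz)}$. It is \emph{positive monomial}, meaning that it is the product of a positive diagonal matrix and a permutation matrix. Let $\Hol_z$ be the group generated by all $M_u$. This is a weighted form of the holonomy group of automata theory \cite{Eilenberg}.

\begin{lemma}[Holonomy]\label{lem:holonomy}
Let $a$ be the image radius of $G$.
\begin{enumerate}
\item The matrices $M_u$ with $|u|\le a+1$ generate $\Hol_z$.
\item For distinct $\sigma,\tau\in I$, some diagonal $D\in\Hol_z$ has $D_{\sigma\sigma}\ne D_{\tau\tau}$.
\item The group $\Hol_z$ acts irreducibly on column vectors and on row vectors in $\R^I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a word $u$ and a symbol $x$, choose $y$ with $|y|\le a$ and $\Sset y=Iu$. Put $I'=Iu=Iy$. Let $A,A'$ be the $I\times I'$ submatrices of $T^{(u)},T^{(y)}$, and let $B,B'$ be the $I'\times I$ submatrices of $T^{(z)},T^{(xz)}$. All four are invertible, and
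\begin{align*}
M_{ux}=AB'=(AB)(A'B)^{-1}(A'B')=M_uM_y^{-1}M_{yx}.
\end{align*}
Induction on $|u|$ proves the first claim.

The second claim is a form of asymptotic synchronization \cite{TC11}. Let $d$ be the separation radius, and let $c>0$ be the least relative entropy between the length-$d$ laws of two distinct states. Since $\sigma w\ne\tau w$ for every $w$, the chain rule shows that the length-$jd$ laws from $\sigma$ and $\tau$ have relative entropy at least $jc$. Thus $p_\sigma(u)/p_\tau(u)$ is unbounded in $u$. By full support, so is
\begin{align*}
\frac{p_\sigma(uz)}{p_\tau(uz)}=\frac{(M_u\one)_\sigma}{(M_u\one)_\tau}.
\end{align*}
The diagonal matrices form a subgroup of finite index in $\Hol_z$. Hence every $M_u$ equals $DM$ with $D\in\Hol_z$ diagonal and $M$ in a fixed finite set. If $D_{\sigma\sigma}=D_{\tau\tau}$ always held, the displayed ratio would be bounded.

By the second claim, the span of the diagonal subgroup is a unital algebra that separates the coordinates. It therefore contains all diagonal matrices, and every invariant subspace is a coordinate subspace. Given $\sigma,\tau\in I$, write $\tau=\tau'z$ and choose $u$ with $\sigma u=\tau'$. Then $\sigma uz=\tau$. The action on coordinates is transitive, which proves the third claim.
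\end{proof}

\begin{definition}[Pair gap]\label{def:gap}
Let $(\delta_x)$ be a finite family of permutations of a set with at least two elements. Let $\E_x$ denote expectation under a probability distribution $\mu$ on the index set. The \emph{pair gap} is the largest $\gamma$ such that
\begin{equation}\label{eq:gap}
\E_x\sum_{i\ne j}\bigl(F(\delta_xi,\delta_xj)-F(i,j)\bigr)^2
\ge2\gamma\sum_{i\ne j}\bigl(F(i,j)-\bar F\bigr)^2
\end{equation}
for every real function $F$ on ordered pairs of distinct points.

For a machine of degree $k\ge2$ and image radius $a$, let $\gamma(G)$ be the pair gap of the permutations $\sigma\mapsto\sigma uz$ of $\Sset z$, indexed by the words $u$ with $|u|\le a+1$. Here $\mu$ and the minimal word $z$, with $|z|\le a$, are chosen to maximize the gap.
\end{definition}

Thus $\gamma\in[0,2]$ is the spectral gap of the walk that applies a random $\delta_x^{\pm1}$ to both points of a pair. The parameters $k$, $a$, and $\gamma(G)$ depend only on the labeled graph. For a permutation machine, $\gamma(G)$ is at least the pair gap of the uniformly weighted symbols.

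Taking $F(i,j)=f_i$ in \eqref{eq:gap} gives the first of the inequalities
\begin{equation}\label{eq:poincare}
\E_x\|f-f\circ\delta_x\|_2^2\ge2\gamma\|f-\bar f\|_2^2,
\qquad
\E_x\|f-f\circ\delta_x\|_1\ge\gamma\|f-\bar f\|_1 .
\end{equation}
The two coincide when $f$ is an indicator. The second follows in general by integrating over level sets and applying the triangle inequality.

\section{Dimension expansion for arbitrary positive weights}\label{sec:expansion}

This section uses only linear algebra and the pair gap. A positive monomial $n\times n$ matrix acts by
\begin{align*}
(Tf)_i=e^{t(i)}f_{\delta i},
\end{align*}
where $\delta$ is its permutation and $t$ is its vector of \emph{log-weights}. The product $TT'$ has permutation $\delta'\circ\delta$ and log-weights $t+t'\circ\delta$.

Fix a finite family $(T_x)$ of such matrices, with log-weights $t_x$ and permutations $\delta_x$ of pair gap at least $\gamma>0$. For subspaces of equal dimension $h$, put
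\begin{align*}
\dist(W,W')=\dim(W+W')-h=h-\dim(W\cap W').
\end{align*}
This is a metric. It is preserved by invertible linear maps and by passing to orthogonal complements.

Fix a subspace $W\subseteq\R^n$ of dimension $h$. Let $\Pi$ be the orthogonal projection onto $W$, and let $\ell$ be its diagonal. Then $\ell_i=\sum_j\Pi_{ij}^2\in[0,1]$ and $\sum_i\ell_i=h$. \emph{Rescaling} by $g\in\R^n$ replaces $W$ by $e^gW$ and $T_x$ by $e^gT_xe^{-g}$, where $e^g$ is the diagonal matrix with entries $e^{g_i}$. This preserves the permutations and all the distances $\dist(W,T_xW)$. It changes $t_x$ into $t_x+g-g\circ\delta_x$. Write $\ell(g)$ for the diagonal of the projection onto $e^gW$.

We first show that an almost invariant subspace can be rescaled so that $\ell$ is almost constant. The vector $m$ below is the Steiner point used by Bartholdi \cite{Bartholdi}, and $\Phi$ is the determinant potential behind the rescaling in \cite{Barthe,Forster}.

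\begin{lemma}[Rescaling]\label{lem:rescaling}
Suppose that $\dist(W,T_xW)\le\alpha h$ for every $x$. There is a vector $m\in\R^n$ with
\begin{align*}
\|m-m\circ\delta_x\|_1\le2\alpha h\quad\text{for every }x,
\qquad
\|m-h/n\|_1\le2\alpha h/\gamma,
\end{align*}
and a smooth function $\Phi:\R^n\to\R$, bounded below, with $\nabla\Phi(g)=\ell(g)-m$.
\end{lemma}

\begin{proof}
Order the coordinates uniformly at random. Call $i$ a \emph{pivot} of a subspace $V$ if it is the first nonzero coordinate of some vector in $V$. The set $B$ of pivots has $\dim V$ elements, and restriction from $V$ to $\R^B$ is an isomorphism. Let $m_V(i)$ be the probability that $i$ is a pivot. Then $m_V$ has total mass $\dim V$, it increases with $V$, and $m_{T_xV}=m_V\circ\delta_x$.

Put $m=m_W$. Both $m$ and $m\circ\delta_x$ lie below $m_{W+T_xW}$, whose mass exceeds theirs by at most $\alpha h$. This proves the first bound, and \eqref{eq:poincare} gives the second.

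Let the columns of $U$ be a basis of $W$, and set
\begin{align*}
\Phi(g)=\tfrac12\log\det(U^{\mathsf T}e^{2g}U)-\langle m,g\rangle .
\end{align*}
Differentiation gives $\nabla\Phi(g)=\ell(g)-m$. For every pivot set $B$ of $W$, the submatrix $U_B$ of rows in $B$ is invertible. By the Cauchy--Binet formula, the first term of $\Phi$ is at least $\log|\det U_B|+\sum_{i\in B}g_i$. Averaging over the ordering gives $\Phi(g)\ge\E\log|\det U_B|$.
\end{proof}

A smooth function that is bounded below has points of arbitrarily small gradient. To see this, minimize its sum with $\theta\|g\|_2^2$ and let $\theta$ decrease to zero.

The next lemma replaces $T$ by the orthogonal projection onto its graph. This projection stays bounded however large the weights are.

\begin{lemma}[Commutation]\label{lem:commutation}
Let $T$ be positive monomial, with permutation $\delta$ and log-weights $t$. Put
\begin{align*}
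\Xi(T)=\dist(W,TW)+\tfrac12\sum_i(\ell_i-\ell_{\delta i})\tanh t(i).
\end{align*}
Then $\Xi(T)\ge0$, and
\begin{align}
\sum_{i,j}\bigl(\tanh t(i)-\tanh t(j)\bigr)^2\,\Pi_{ij}^2&\le8\,\Xi(T),\label{eq:localization}\\
\sum_{i,j}\bigl(\sech t(i)+\sech t(j)\bigr)^2\,(\Pi_{\delta i,\delta j}-\Pi_{ij})^2&\le16\,\Xi(T).\label{eq:transport}
\end{align}
\end{lemma}

\begin{proof}
Define $a_i,b_i>0$ by $a_i^2=\frac12(1+\tanh t(i))$ and $b_i^2=\frac12(1-\tanh t(i))$. If $\mathbf e_i$ are the coordinate vectors, then the vectors $(a_i\mathbf e_i,b_i\mathbf e_{\delta i})$ form an orthonormal basis of the graph $\{(Tf,f):f\in\R^n\}$. Let $\Gamma$ be the orthogonal projection onto this graph, and put $\widehat\Pi=\Pi\oplus\Pi$. Then
\begin{align*}
\tr(\Gamma\widehat\Pi\Gamma)=\sum_i(a_i^2\ell_i+b_i^2\ell_{\delta i})
=h+\tfrac12\sum_i(\ell_i-\ell_{\delta i})\tanh t(i).
\end{align*}
The graph meets $W\oplus W$ in dimension $h-\dist(W,TW)$. This intersection contributes as many eigenvalues equal to one to $\Gamma\widehat\Pi\Gamma$. The remaining eigenvalues lie in $[0,1]$ and sum to $\Xi(T)$. Hence $\Xi(T)\ge0$. Summing over all eigenvalues $\theta$, we obtain the Frobenius norm bound
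\begin{align*}
\|\Gamma\widehat\Pi-\widehat\Pi\Gamma\|_F^2=2\sum_\theta\theta(1-\theta)\le2\,\Xi(T).
\end{align*}

The upper left block of this commutator has entries $(a_i^2-a_j^2)\Pi_{ij}$, which proves \eqref{eq:localization}. The two off-diagonal blocks have equal norm, so each has squared norm at most $\Xi(T)$. Put $s_i=a_ib_i=\frac12\sech t(i)$. The upper right block has entry $s_i\Pi_{\delta i,\delta j}-s_j\Pi_{ij}$ at position $(i,\delta j)$. Its entries at $(i,\delta j)$ and $(j,\delta i)$ add up to $(s_i+s_j)(\Pi_{\delta i,\delta j}-\Pi_{ij})$. The squares of these sums total at most $4\,\Xi(T)$, which proves \eqref{eq:transport}.
\end{proof}

Define the \emph{defect}
\begin{align*}
\dft(T)=\dist(W,TW)+\tfrac12\|\ell-\ell\circ\delta\|_1 .
\end{align*}
It is subadditive under products and unchanged by inversion. Moreover, $\Xi(e^{-y}T)\le\dft(T)$ for every $y\in\R$. Thus \eqref{eq:localization} and \eqref{eq:transport} hold with $t-y$ in place of $t$ and $\dft(T)$ in place of $\Xi(T)$.

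Put $\beta=\gamma/20\le1/10$. The \emph{spread} $\spr(t)$ is the least length of a closed interval that contains $t(i)$ for at least $(1-\beta)n$ indices $i$. We bound the defect from below separately for small and for large spreads.

\begin{lemma}[Concentrated weights]\label{lem:concentrated}
Suppose that $2\le h\le n/2$ and $\|\ell-h/n\|_1\le\beta h$. If $\dft(T_x)\le\xi h$ and $\spr(t_x)\le S$ for every $x$, then
\begin{align*}
\xi\ge\frac{\gamma}{160\cosh^2(S/2)} .
\end{align*}
\end{lemma}

\begin{proof}
Fix $x$. Choose $y$ such that $|t_x(i)-y|\le S/2$ for all $i$ outside a set $O$ of size at most $\beta n$. Apply \eqref{eq:transport} with $t_x-y$ to the rows outside $O$. Each of $O$ and $\delta_xO$ has $\ell$-mass at most $2\beta h$, so
\begin{align}
\sum_{i,j}(\Pi_{\delta_xi,\delta_xj}-\Pi_{ij})^2
&\le16\xi h\cosh^2(S/2)+2\sum_{i\in O}(\ell_i+\ell_{\delta_xi})\notag\\
&\le16\xi h\cosh^2(S/2)+\tfrac25\gamma h.\label{eq:almost-fixed}
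\end{align}

Put $\theta=\one^{\mathsf T}\Pi\one/n\in[0,1]$. The squared Frobenius distance from $\Pi$ to the span of the identity and $\one\one^{\mathsf T}$ is
\begin{align*}
h-\theta^2-\frac{(h-\theta)^2}{n-1}.
\end{align*}
This expression is concave in $\theta$. It is at least $h/3$ at $\theta=0$, and at least $(h-1)/2\ge h/4$ at $\theta=1$. Apply \eqref{eq:gap} to the off-diagonal entries of $\Pi$ and \eqref{eq:poincare} to its diagonal. The average over $x$ of the left side of \eqref{eq:almost-fixed} is then at least $\gamma h/2$. The claim follows.
\end{proof}

When the spread is large, \eqref{eq:transport} says little. We use \eqref{eq:localization} instead. It forces the pairs that carry the mass of $\Pi$ to have similar log-weights under every short product, and mixing on pairs prevents this.

\begin{lemma}[Dispersed weights]\label{lem:dispersed}
Suppose that $2\le h\le n/2$ and $\|\ell-h/n\|_1\le\beta h/30$. If $\dft(T_x)\le\xi h$ for every $x$ and $\spr(t_x)\ge64$ for some $x$, then
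\begin{align*}
\xi\ge\frac{c_1\gamma^2}{\log(2n/\gamma)},
\end{align*}
where $c_1>0$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{A measure on pairs.}
Put $Z=\sum_i\ell_i(1-\ell_i)$ and $\nu(i,j)=\Pi_{ij}^2/Z$ for $i\ne j$. The function $y(1-y)$ is $1$-Lipschitz on $[0,1]$. Hence the vector $(\ell_i(1-\ell_i))_i$ is within $\beta h/30$, in the $1$-norm, of the constant $\frac hn(1-\frac hn)$. It follows that $Z\ge h/3$, that $\nu$ is a probability measure, and that every set $O$ satisfies
\begin{equation}\label{eq:marginal}
\nu\{(i,j):i\in O\}\le|O|/n+\beta/10 .
\end{equation}

\emph{Choice of scale.}
Put $r=\lceil2\gamma^{-1}\log(100n/\gamma)\rceil$. A \emph{product of length $r$} is a product of $r$ factors, each of which is the identity or some $T_x^{\pm1}$. For a product $w$, write $\delta_w$ for its permutation and $t_w$ for its log-weights. Let $v$ maximize $\spr(t_w)$ among products of length $r$, and put $S=\spr(t_v)\ge64$. For every product $w$ of length $r$, choose an interval $J_w$ of length $S$ that contains $t_w(i)$ for at least $(1-\beta)n$ indices.

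Say that $(w,J)$ \emph{splits} $(i,j)$ if $|t_w(i)-t_w(j)|\ge S/16$ and at least one of these two values lies in $J$. We claim that, for a product $w$ of length at most $2r$ and an interval $J$ of length at most $3S$,
\begin{equation}\label{eq:split}
\nu\{(i,j):(w,J)\text{ splits }(i,j)\}\le5000\,r\xi .
\end{equation}
At most $101$ integer multiples of $S/32$ lie within distance $S/16$ of $J$. For a split pair, one of these multiples $y$ lies between $t_w(i)$ and $t_w(j)$, at distance at least $S/64\ge1$ from both. Then $\tanh(t_w(i)-y)$ and $\tanh(t_w(j)-y)$ differ by more than one. Since $\dft(w)\le2r\xi h$, inequality \eqref{eq:localization} bounds the $\nu$-mass of such pairs by $16r\xi h/Z\le48r\xi$ for each $y$. This proves \eqref{eq:split}.

\emph{Separation of uniform pairs.}
Let $Y,Y'$ be the values of $t_v$ at two independent uniform indices, and let $p=\Pr(|Y-Y'|\ge S/8)$. By averaging, some $y$ satisfies $\Pr(|Y-y|<S/8)\ge1-p$. Since $\spr(t_v)=S$, we also have $\Pr(|Y-y|>S/4)>\beta$. Therefore $p\ge2(1-p)\beta$, and so $p\ge2\beta/(1+2\beta)$.

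Let $\mathcal A$ be the set of pairs whose $t_v$-values differ by at least $S/8$, with at least one value in $J_v$. Its probability for independent uniform indices is at least
\begin{align*}
\frac{2\beta}{1+2\beta}-\beta^2\ge1.5\,\beta .
\end{align*}
Since $\mathcal A$ contains no diagonal pair, the same bound holds for a uniform pair of distinct indices.

\emph{Mixing.}
Let $u$ be a product of $r$ independent factors. Each is the identity with probability $1/2$, and otherwise is $T_x^{\pm1}$ with $x\sim\mu$ and a uniform sign. The induced walk on distinct pairs is symmetric, and its nontrivial eigenvalues lie in $[0,1-\gamma/2]$. From any starting pair, its total variation distance from uniform after $r$ steps is at most $\frac n2e^{-\gamma r/2}\le\beta/10$.

Draw $(i,j)$ from $\nu$ independently of $u$. Then $(\delta_ui,\delta_uj)\in\mathcal A$ with probability at least $1.4\,\beta$. By \eqref{eq:marginal}, $t_u(i)\notin J_u$ with probability at most $1.1\,\beta$. Thus, with probability at least $0.3\,\beta$,
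\begin{align*}
(\delta_ui,\delta_uj)\in\mathcal A\qquad\text{and}\qquad t_u(i)\in J_u .
\end{align*}
On this event, either $(u,J_u)$ splits $(i,j)$, or $|t_u(i)-t_u(j)|<S/16$. In the second case, the identity $t_{uv}=t_u+t_v\circ\delta_u$ shows that $(i,j)$ is split by
\begin{align*}
\bigl(uv,\ J_u+J_v+[-S/16,S/16]\bigr).
\end{align*}
Applying \eqref{eq:split} twice for each fixed $u$ gives $0.3\,\beta\le10^4r\xi$. The values of $\beta$ and $r$ give the stated bound.
\end{proof}

\begin{theorem}[Dimension expansion]\label{thm:expansion}
Let $(T_x)$ be a finite family of positive monomial $n\times n$ matrices whose permutations have pair gap at least $\gamma>0$. Every subspace $W\subseteq\R^n$ of dimension $h$, with $2\le h\le n-2$, satisfies
\begin{align*}
\max_x\dim(W+T_xW)\ge h+\alpha\min\{h,n-h\}
\end{align*}
with $\alpha$ as follows.
\begin{enumerate}
\item[(a)] For arbitrary weights, $\alpha=c_0\gamma^2/\log(2n/\gamma)$, where $c_0>0$ is absolute.
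\item[(b)] If all log-weights have absolute value at most $K$, then $\alpha>0$ can be taken to depend only on $\gamma$ and $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inverse transpose of $T_x$ has the same permutation and the log-weights $-t_x$, and it maps $W^\perp$ to $(T_xW)^\perp$. We may therefore assume $h\le n/2$. Suppose, for a contradiction, that $\dist(W,T_xW)\le\alpha h$ for every $x$, with $0<\alpha\le1$. Take $m$ and $\Phi$ from Lemma~\ref{lem:rescaling}.

\emph{Part (a).}
Rescale by a point at which $\|\nabla\Phi\|_1\le\alpha h$. Then $\|\ell-m\|_1\le\alpha h$, and hence
\begin{align*}
\dft(T_x)\le3\alpha h,\qquad\|\ell-h/n\|_1\le4\alpha h/\gamma .
\end{align*}
For small $c_0$, the last quantity is at most $\beta h/30$. Either Lemma~\ref{lem:concentrated} with $S=64$ or Lemma~\ref{lem:dispersed} now applies with $\xi=3\alpha$. Both conclusions are false when $c_0$ is sufficiently small.

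\emph{Part (b).}
We choose a rescaling that also keeps most weights bounded. Write $t^0_x$ for the original log-weights and $t_x=t_x^0+g-g\circ\delta_x$ for the rescaled ones. The function
\begin{align*}
\Psi(g)=\Phi(g)+\frac hn\,\E_x\sum_i\log\cosh t_x(i)
\end{align*}
is bounded below. Its gradient is $\ell-m+\frac hn\zeta$, where $\zeta$ is defined by
\begin{align*}
\langle\zeta,f\rangle=\E_x\sum_i(f_i-f_{\delta_xi})\tanh t_x(i),\qquad f\in\R^n .
\end{align*}
In particular, $\|\zeta\|_\infty\le2$. Rescale by a point $g$ at which $\|\nabla\Psi\|_1\le\alpha h$. Lemma~\ref{lem:rescaling} gives $\langle\zeta,m\rangle\le2\alpha h$. The inequalities $\Xi(T_x)\ge0$ give $\langle\zeta,\ell\rangle\ge-2\alpha h$. Therefore
\begin{align*}
\frac hn\|\zeta\|_2^2=\langle\zeta,\nabla\Psi\rangle+\langle\zeta,m\rangle-\langle\zeta,\ell\rangle\le6\alpha h .
\end{align*}
It follows that $\|\zeta\|_1\le3\sqrt\alpha\,n$ and $\|\ell-m\|_1\le4\sqrt\alpha\,h$. For $\alpha$ small in terms of $\gamma$, we obtain
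\begin{equation}\label{eq:bounded-case}
\dft(T_x)\le6\sqrt\alpha\,h,\qquad\|\ell-h/n\|_1\le\beta h .
\end{equation}

Adding a constant to $g$ changes neither $\ell$ nor $t_x$, so assume that zero is a median of $g$. Put $M=12(K+1)/(\beta\gamma)$, and let $f$ be $g$ truncated to $[-M,M]$. For $y=f_i-f_{\delta_xi}$, we have
\begin{align*}
y\tanh t_x(i)\ge\tfrac12|y|-\tfrac32(K+1).
\end{align*}
Indeed, if $|y|\ge K+1$, then $t_x(i)$ has the sign of $y$ and absolute value at least one. Otherwise the bound follows from $|\tanh t_x(i)|\le1$. Sum over $i$ and average over $x$. Since a median minimizes the $1$-norm distance to a constant, \eqref{eq:poincare} gives
\begin{align*}
\gamma\|f\|_1\le\gamma\|f-\bar f\|_1
\le2\langle\zeta,f\rangle+3(K+1)n
\le6\sqrt\alpha\,Mn+3(K+1)n .
\end{align*}
If $\sqrt\alpha\le\beta\gamma/24$, at most $\beta n/2$ indices satisfy $|g_i|\ge M$. Hence $\spr(t_x)\le2K+4M$ for every $x$. Lemma~\ref{lem:concentrated} and \eqref{eq:bounded-case} give
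\begin{align*}
6\sqrt\alpha\ge\frac{\gamma}{160\cosh^2(K+2M)} .
\end{align*}
This is false when $\alpha$ is sufficiently small in terms of $\gamma$ and $K$.
\end{proof}

The dimensions $1$ and $n-1$ must be excluded, because unweighted permutation matrices preserve $\R\one$ and its orthogonal complement. For an $\eps$-machine, Lemma~\ref{lem:holonomy} rules out such subspaces.

\section{Structural horizons without synchronization}\label{sec:horizons}

Let $C$ be a sufficiently large absolute constant. For a full-support machine of degree $k$ and image radius $a$, put
\begin{equation}\label{eq:rho}
\Lambda(G)=\min\bigl\{k-1,\ \lceil C\gamma(G)^{-2}\log^2k\rceil\bigr\},
\qquad
\rho(G)=a+(2a+1)\Lambda(G).
\end{equation}
The second entry of the minimum is omitted when $k=1$ or $\gamma(G)=0$. Both quantities depend only on the labeled graph.

\begin{proposition}[Short pasts and futures span]\label{prop:span}
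Let $y$ be a minimal word of a full-support machine $G$, and put $J=\Sset y$. The rows $\pi T^{(wy)}$ with $|w|\le\rho(G)$, restricted to $J$, span $\R^J$. So do the columns $(p_\sigma(v))_{\sigma\in J}$ with $|v|\le\rho(G)$.
\end{proposition}

\begin{proof}
Choose a minimal word $z$ with $|z|\le a$, attaining $\gamma=\gamma(G)$ if $k\ge2$. Put $I=\Sset z$, and define subspaces of $\R^I$ by
\begin{align*}
W_0=\R\one,\qquad W_{j+1}=W_j+\sum_{|u|\le a+1}M_uW_j .
\end{align*}
If $W_{j+1}=W_j$, then $W_j$ is invariant under the generators of $\Hol_z$ and their inverses. Lemma~\ref{lem:holonomy} then gives $W_j=\R^I$. Thus the dimension increases at every step until it reaches $k$, and $W_{k-1}=\R^I$.

If $\gamma>0$, apply Theorem~\ref{thm:expansion}. A dimension in $[2,k/2]$ is multiplied by at least $1+\alpha$ in one step. A codimension in $[2,k/2]$ is multiplied by at most $1-\alpha$. The whole space is therefore reached within
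\begin{equation}\label{eq:steps}
4+3\alpha^{-1}\log k
\end{equation}
steps. For $\gamma\ge1/k$, part (a) makes this at most $C\gamma^{-2}\log^2k$. For $\gamma<1/k$, the minimum in \eqref{eq:rho} is $k-1$. In all cases, $W_{\Lambda(G)}=\R^I$.

The vector $M_{u_1}\cdots M_{u_j}\one$ has entries $p_\sigma(u_1z\cdots u_jz)$. Hence the columns $(p_\sigma(v))_{\sigma\in I}$ with $|v|\le(2a+1)\Lambda(G)$ span $\R^I$. The $J\times I$ submatrix of $T^{(z)}$ is invertible, so the words $zv$ give the claim about columns.

The transposes of the $M_u$ have the inverse permutations and thus the same pair gap. Repeating the argument from the nonzero row $\pi T^{(z)}$ shows that the rows $\pi T^{(zu_1z\cdots u_jz)}$, with $j\le\Lambda(G)$ and $|u_i|\le a+1$, span $\R^I$. The $I\times J$ submatrix of $T^{(y)}$ is invertible, which gives the claim about rows.
\end{proof}

\begin{theorem}[Identification of permutation machines]\label{thm:main}
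Let $P$ be generated by a permutation machine $G$ with $n\ge2$ states and $\gamma(G)\ge\gamma>0$. Put
\begin{align*}
L=\lceil C\gamma^{-2}\log^2n\rceil .
\end{align*}
Then the Hankel block $(P(wv))_{|w|,|v|\le L}$ has rank $n$. If $Q$ is generated by any HMM with $s$ states and $Q_N=P_N$ for some
\begin{align*}
N\ge2L+1+\max\{s-n,0\},
\end{align*}
then $Q=P$. If that HMM is an $\eps$-machine, it is isomorphic to $G$.

If all emission probabilities of $G$ are at least $\eta>0$, the same conclusions hold with $L=\lceil C(\gamma,\eta)\log n\rceil$, where $C(\gamma,\eta)$ depends only on $\gamma$ and $\eta$.
\end{theorem}

\begin{proof}
Here $a=0$, $k=n$, and the empty word is minimal. By Proposition~\ref{prop:span}, the rows $\pi T^{(w)}$ with $|w|\le L$ span $\R^n$, and so do the columns $T^{(v)}\one$ with $|v|\le L$. Under the lower bound $\eta$, the matrices $M_u$ with $|u|\le1$ have log-weights bounded by $\log(1/\eta)$ in absolute value. Using Theorem~\ref{thm:expansion}(b) in \eqref{eq:steps} then gives the same spanning property for the second choice of $L$. In both cases the Hankel block has rank $n$.

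We finish with the classical stabilization argument \cite{Paz}. Let $(\pi',T'^{(x)})$ present $Q$, and put
\begin{align*}
\mathbf r(w)=\bigl(\pi T^{(w)},-\pi'T'^{(w)}\bigr),\qquad
\mathbf c(v)=\begin{pmatrix}T^{(v)}\one\\T'^{(v)}\one\end{pmatrix},\qquad
V_j=\operatorname{span}\{\mathbf r(w):|w|\le j\}.
\end{align*}
Then $\mathbf r(w)\mathbf c(v)=P(wv)-Q(wv)$ and $\dim V_L\ge n$. The columns $\mathbf c(v)$ with $|v|\le L$ span a subspace of $\R^{n+s}$ of dimension at least $n$. It is annihilated by $V_{N-L}$, so $\dim V_{N-L}\le s$.

Since $N-2L>s-n$, some $j$ with $L\le j<N-L$ has $V_{j+1}=V_j$. This space is invariant under the block-diagonal symbol matrices and hence contains every $\mathbf r(w)$. It annihilates $\mathbf c(\lambda)$, so $P=Q$. The statement about isomorphism follows from uniqueness of the $\eps$-machine.
\end{proof}

\begin{remark}\label{rem:uncertainty}
Identification can occur before any appreciable synchronization. Fix the graph, and let all emission distributions approach the uniform distribution. After any word of length $2L+1$, the posterior on the states then approaches the uniform distribution as well. The error probability of the best guess of the state tends to $1-1/n$, while the horizon in Theorem~\ref{thm:main} stays fixed.
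\end{remark}

For a general full-support machine, the morphs need not be linearly independent, so the preceding proof is unavailable. We apply the linear argument only to one minimal image of each machine. Holonomy then shows that the resulting linear correspondence is a matching of states.

\begin{theorem}[A horizon for all full-support machines]\label{thm:general}
Let $P$ and $Q$ be generated by full-support $\eps$-machines $G_P$ and $G_Q$ over $\X$. Let $a$ and $b$ be their image radii, let $d$ be the larger of their separation radii, and put $\rho=\max\{\rho(G_P),\rho(G_Q)\}$. If $P_N=Q_N$ for some
\begin{align*}
N\ge2\rho+3(a+b)+d+1,
\end{align*}
then $G_P$ and $G_Q$ are isomorphic.
\end{theorem}

\begin{proof}
\emph{Linear alignment.}
Concatenating a shortest minimal word of each machine gives a word $z$, with $|z|\le a+b$, that is minimal for both. Let $I$ and $J$ be its images in $G_P$ and $G_Q$. Primes will refer to $G_Q$. Let $F$ have the rows $\pi T^{(wz)}$, $|w|\le\rho$, restricted to $I$, and put $p(v)=(p_\sigma(v))_{\sigma\in I}$. Define $F'$ and $p'(v)$ in the same way on $J$. Put $R=N-\rho-a-b$. Equality of the block laws gives
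\begin{align*}
Fp(v)=F'p'(v),\qquad|v|\le R .
\end{align*}
By Proposition~\ref{prop:span}, $F$ and $F'$ have full column rank, and the vectors $p(v)$ and $p'(v)$ with $|v|\le\rho$ span $\R^I$ and $\R^J$. Thus $F$ and $F'$ have the same column space. Hence $F'=F\Theta$ for an invertible matrix $\Theta$, and
\begin{equation}\label{eq:alignment}
p(v)=\Theta p'(v),\qquad|v|\le R .
\end{equation}

\emph{State alignment.}
Let $|u|\le b+1$ and $|v|\le\rho$. Then $|uzv|\le R$, so
\begin{align*}
M_u\Theta p'(v)=p(uzv)=\Theta p'(uzv)=\Theta M'_up'(v).
\end{align*}
Therefore $\Theta M'_u\Theta^{-1}=M_u$. By Lemma~\ref{lem:holonomy}, $\Theta\Hol'_z\Theta^{-1}\subseteq\Hol_z$.

Given distinct $\tau_1,\tau_2\in J$, choose a diagonal $D'\in\Hol'_z$ whose entries at these states differ. The entries are positive, so they also differ in every positive power of $D'$. After passing to such a power, the monomial matrix $D=\Theta D'\Theta^{-1}$ is diagonal too. The relation $D_{\sigma\sigma}\Theta_{\sigma\tau}=\Theta_{\sigma\tau}D'_{\tau\tau}$ shows that no row of $\Theta$ is nonzero at both $\tau_1$ and $\tau_2$. Thus each row has exactly one nonzero entry. Taking $v=\lambda$ in \eqref{eq:alignment} gives $\Theta\one=\one$, so $\Theta$ is a permutation matrix. It matches the states of $I$ and $J$ so that their morphs agree through length $R$.

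\emph{Extension to all states.}
Every state of $G_P$ has the form $\sigma y$ with $\sigma\in I$ and $|y|\le a$. Let $\tau\in J$ be matched with $\sigma$. The identity $p_{\sigma y}(v)=p_\sigma(yv)/p_\sigma(y)$ shows that $\sigma y$ and $\tau y$ have equal morphs through length $R-a\ge d+1$. The symmetric argument applies to $G_Q$. Hence the two machines have the same set of morphs truncated at length $d+1$.

We conclude as in \cite[Theorem~5.2]{W1}. These truncated morphs are distinct within each machine, so they define a bijection $f$ of the state sets that preserves emissions. For every state $\sigma$ and symbol $x$, the states $f(\sigma x)$ and $f(\sigma)x$ have equal morphs through length $d$. They therefore coincide, and $f$ is an isomorphism.
\end{proof}

\begin{corollary}[Uniform identifiability]\label{cor:uniform}
Fix $k\ge2$. Full-support machines with degree at most $k$, image radius at most $A$, and separation radius at most $D$ are identified within this class by blocks of length
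\begin{align*}
O\bigl((A+1)k\bigr)+D .
\end{align*}
Within the subclass of machines that are exact or have $\gamma(G)\ge\gamma>0$, length
\begin{align*}
O\bigl((A+1)\gamma^{-2}\log^2k\bigr)+D
\end{align*}
suffices. The implied constants are absolute.
\end{corollary}

\begin{proof}
Substitute \eqref{eq:rho} into Theorem~\ref{thm:general}.
\end{proof}

\section{Random, context, and rotation machines}\label{sec:examples}

We first show that the hypothesis of Theorem~\ref{thm:main} is typical for permutation graphs. Bordenave and Collins determined the limiting spectrum of random permutations acting on pairs \cite[Theorem~4]{BC}. Their result implies that, for fixed $q\ge2$, the pair gap of $q$ independent uniform permutations of $n$ points, weighted uniformly, is at least $1-\sqrt{2q-1}/q-o(1)$ with probability tending to one. The limiting value exceeds $1/8$.

\begin{corollary}[Almost all permutation graphs]\label{cor:random}
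Fix $q=|\X|\ge2$, and let the symbols act by independent uniform permutations of $n$ states. With probability tending to one, the following statements hold.
\begin{enumerate}
\item Every choice of positive emission distributions, not all equal, defines an $\eps$-machine. Its block law of length $O(\log^2n)$ determines its process among all HMMs with at most $n$ states.
\item For fixed $0<\eta<1/q$, the least horizon that does this for all such choices with emission probabilities at least $\eta$ has order exactly $\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that the pair gap is at least $1/8$. Then words act transitively on ordered pairs of distinct states, and in particular the graph is strongly connected. If two distinct states had equal morphs, so would their images under every word. All states would then have equal morphs and equal emission distributions. Thus each stated choice is an $\eps$-machine, and Theorem~\ref{thm:main} gives both upper bounds.

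For the lower bound, take a small parameter ball around a point with distinct emission distributions and all probabilities above $\eta$. It has dimension $n(q-1)$ and consists of pairwise nonisomorphic machines. An identifying block law $P_N$ maps this ball continuously and injectively into a simplex of dimension $q^N-1$. Invariance of domain gives $q^N-1\ge n(q-1)$, so $N\ge\log_qn$.
\end{proof}

\begin{example}[An explicit binary family]
Let $p$ be an odd prime. Let the two symbols act on the projective line over $\mathbb F_p$ by $\sigma\mapsto\sigma+1$ and $\sigma\mapsto-1/\sigma$. These maps generate $\mathrm{PSL}_2(\mathbb F_p)$, which acts transitively on ordered pairs of distinct points. The pair walk is therefore a quotient of the walk on the Cayley graph. By Selberg's theorem, these Cayley graphs have a spectral gap bounded below independently of $p$ \cite[Section~4.4]{Lubotzky}. Every $\eps$-machine on this graph is thus identified by blocks of length $O(\log^2p)$ among HMMs with at most $p+1$ states.
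\end{example}

\begin{example}[Context machines with a hidden permutation]
Take a binary permutation graph on $k\ge2$ points with pair gap $\gamma>0$. Enlarge each state by a record of the last $m\ge1$ symbols, and choose distinct positive emission distributions. The resulting machine has $2^mk$ states, degree $k$, image radius $m$, and separation radius one.

Let $z$ be a word of length $m$. For a function $F$ on pairs, the triangle inequality gives
\begin{align*}
\|F-F\circ\delta_x\|_2\le\|F-F\circ\delta_{xz}\|_2+\|F-F\circ\delta_z\|_2 .
\end{align*}
Placing half of $\mu$ on the empty word and half on the symbols therefore gives $\gamma(G)\ge\gamma/4$. For fixed $\gamma$, Corollary~\ref{cor:uniform} yields the horizon $O(m\log^2k)$ on this class. The state-count bound is $2^{m+1}k-1$.
\end{example}

The next family shows that the first bound in Corollary~\ref{cor:uniform} has the correct joint dependence on the degree and the image radius.

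\begin{proposition}[Rotation machines]\label{prop:rotation}
For all $k\ge2$ and $m\ge1$, there is a continuum of pairwise nonisomorphic full-support machines over three symbols, each with degree $k$ and with image and separation radii at most $m$, that share one block law of length $(k-1)m$.
\end{proposition}

\begin{proof}
Fix $0<\theta<\pi/(2k)$. A state is a pair $(j,s)$ with counter $j\in\{0,\dots,m-1\}$ and phase $s\in\mathbb Z/k\mathbb Z$. The symbol $0$ has probability $1/2$ and leads to $(0,s)$. If $j<m-1$, each of the symbols $+$ and $-$ has probability $1/4$ and leads to $(j+1,s)$. If $j=m-1$, they have probabilities
\begin{align*}
\tfrac14\pm\tfrac18\cos(2\pi s/k+\theta)
\end{align*}
and lead to $(0,s+1)$. The graph is strongly connected.

The $k$ cosines are distinct and nonzero. Along the word $+^m$, the first conditional probability different from $1/4$ reveals $j$ by its position and $s$ by its value. Thus the separation radius is at most $m$. The minimal images are the sets $\{j\}\times\mathbb Z/k\mathbb Z$, and they are the images of the words $0{+}^j$. The largest emission probability of $+$ determines $\theta$, so different values of $\theta$ give nonisomorphic machines.

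The state chain does not depend on $\theta$ and commutes with shifts of the phase. Hence the stationary phase is uniform and independent of the counter. Fix the initial counter and a word of length $(k-1)m$. At most $k-1$ of its symbols have a probability that depends on the phase. The probability of the word from the initial phase $s$ is therefore a trigonometric polynomial of degree at most $k-1$ in $2\pi s/k+\theta$, with coefficients independent of $\theta$. Averaging over $s$ leaves only the constant term.
\end{proof}

For $m=1$, these are permutation machines with $k$ states that require a horizon of at least $k$. In this case the proof is unchanged if the symbol $0$ is divided into $k$ equally likely symbols that perform all $k$ shifts of the phase. The graph on single states is then complete. Expansion on single states therefore cannot replace the pair gap in Theorem~\ref{thm:main}.

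Definition~\ref{def:degree} extends to machines without full support. One considers only positive-probability words $w$ and lets $\Sset w$ be the set of their possible endpoints. Corollary~\ref{cor:uniform} does not extend in this way.

\begin{proposition}[Necessity of full support]\label{prop:partial}
For every $m\ge1$, there are two nonisomorphic $\eps$-machines over $m+3$ symbols, each with degree two and with image and separation radii equal to one, whose block laws of length $m+1$ agree.
\end{proposition}

\begin{proof}
The states are pairs $(j,s)$ with $j\in\mathbb Z/(m+1)\mathbb Z$ and $s\in\{+,-\}$. The state $(j,s)$ emits $s$ with probability $1/3$ and $-s$ with probability $1/6$, moving in both cases to $(0,s)$. With probability $1/2$, it emits $c_{j+1}$ and its counter becomes $j+1$. The symbol $c_1$ reverses the sign in both machines. The symbol $c_0$ reverses it only in the second machine. The other symbols preserve it.

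Both graphs are strongly connected, and the emission distributions are distinct. The minimal images are the two-element sets $\Sset c_j$. The word $c_1\cdots c_mc_0$ exchanges the two states that admit it in the first machine and fixes them in the second. Thus the machines are not isomorphic.

The counter processes agree. By symmetry, the stationary sign is uniform and independent of the counter in both machines. Between a sign symbol and a later $c_0$, the word $c_1\cdots c_m$ must occur. Hence, in a positive-probability word of length $m+1$, every $c_0$ precedes all sign symbols. Its extra reversal has the same effect as reversing the uniform initial sign, so the two machines give the word the same probability.
\end{proof}

\section{Discussion and future research}\label{sec:discussion}

Short identifying blocks do not require an observer to learn the hidden state. It is enough that the posteriors and predictions attached to short words span the relevant spaces. Asymptotic synchronization enters only qualitatively, by making the holonomy representation irreducible and by determining its coordinate axes. Expansion on pairs supplies the rate. This division of roles explains why the horizons need no separation margin.

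\paragraph{The remaining logarithm.}
For a constant pair gap and unrestricted positive probabilities, the optimal horizon over a fixed alphabet lies between the orders $\log n$ and $\log^2n$. We have not closed this gap. The extra factor arises only from the mixing time in Lemma~\ref{lem:dispersed}. The constants in our proofs are large, and we have not tried to optimize them.

\paragraph{Long minimal words.}
Theorem~\ref{thm:general} is useful when the image radius is small. An exact machine may mix rapidly and still have only long synchronizing words. A horizon for such machines that is uniform over all weights would call for a version of Theorem~\ref{thm:expansion} for noninvertible transitions.

\paragraph{Stability and estimation.}
Machines on different graphs can be arbitrarily close to the same independent process. Recovery of the graph from inexact block probabilities therefore needs numerical assumptions, such as those in \cite{W2}. It remains to bound the smallest nonzero singular value of the Hankel block in Theorem~\ref{thm:main} in terms of the pair gap and the distance from independence. Such a bound would be the first step toward estimation at the horizons proved here.

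\end{document}
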